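\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Arithmetic Aspects of Strategic Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the trading game of \citet{KS}, players build positions in whole shares, and a coefficient $\kappa$ weighs permanent against temporary market impact. Pure Nash equilibria exist at $\kappa=0$, where the game has a potential, while best responses can cycle at $\kappa=1$. We ask for which $\kappa$ the players can always reach equilibrium without randomizing. The answer is arithmetic: every instance has a pure Nash equilibrium if and only if $\kappa\in\{0,1,\frac12,\frac13,\dots\}$. At the unit fractions we compute an exact pure equilibrium by an ascending auction, for any number of players with any target volumes. We also determine exactly how badly existence fails for every other $\kappa\in(0,1)$. The smallest incentive to deviate, per share rescheduled, that can be guaranteed in all instances is $(p-1)/q$ if $\kappa=p/q$ in lowest terms, and $\kappa$ if $\kappa$ is irrational. In other words, it is $\kappa$ minus Thomae's function. The lower bound holds even for identical players who each want one share.
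\end{abstract}

\section{Introduction}

A large order is usually executed according to a schedule that says how much to trade in each period. When several traders work orders in the same stock, each schedule moves the prices paid by the others, and one would like schedules that are best responses to one another. If shares are divisible, the standard linear models of market impact provide them: they have equilibria in deterministic schedules~\citep{Carlin, Chriss, Hossain}.

Shares, however, are traded in whole units or lots. \citet{KS} introduced a version of Chriss' position building game that respects this constraint. It has one market parameter, the weight $\kappa$ of permanent impact relative to temporary impact. They showed that the game has a potential, and hence a pure Nash equilibrium, when $\kappa=0$. After exhibiting a cycle of best responses at $\kappa=1$, they turned to coarse correlated equilibria. Yet pure equilibria keep appearing in their examples and simulations, including at $\kappa=\frac12$ and $\kappa=1$. Is this a feature of small examples, or is there a reason for it? When do whole shares force traders to randomize?

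One might expect a threshold in $\kappa$. In this work we show that there is none, and that what matters is the \emph{numerator} of $\kappa$. Our results are as follows:
\begin{itemize}
    \item If $\kappa=1/q$ for a positive integer $q$, then every instance has a pure Nash equilibrium. An ascending auction finds one in $O(qn^2T^2\theta)$ steps, for $n$ players, $T$ days and at most $\theta$ shares per player per day. For comparison, the guarantee of \citet{KS} at such a $\kappa$ is an $\eps$-approximate coarse correlated equilibrium in time $O(n^3T^8\theta^7/\eps^2)$.
    \item For every other $\kappa>0$, some instance has no pure Nash equilibrium. Thus the values of $\kappa$ at which existence is guaranteed and the values at which it fails both accumulate at zero.
    \item For $0<\kappa\le 1$ we find the exact size of the failure. Let $\eps^*(\kappa)$ be the least $\eps$ such that every instance has a pure profile at which no player can save more than $\eps$ per share rescheduled. Then
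    \[
    \eps^*(\kappa)=\begin{cases} (p-1)/q & \text{if $\kappa=p/q$ in lowest terms,}\\ \kappa & \text{if $\kappa$ is irrational.}\end{cases}
    \]
    The same auction attains this bound for every rational $\kappa\in(0,1]$, so its guarantee cannot be improved. The matching instances consist of identical players who each buy a single share.
\end{itemize}

\subsection{Related Work}

The game we study is that of \citet{KS}, who discretize the model of \citet{Chriss}. We use their potential argument for $\kappa=0$, and the calculation in Lemma~\ref{lem:marginal} is a one-player form of their cost decomposition. To our knowledge, $\kappa=0$ was the only value for which pure equilibria were known always to exist, and no instance without one had been published.

Games with divisible shares are much better understood; see for instance \citet{Carlin} and \citet{SZ}. Closest to our setting, \citet{Hossain} use strong monotonicity to prove that equilibrium is unique, deterministic and efficiently computable under general convex constraints. After normalization, their price model covers exactly the range $0<\kappa\le1$. Our formula for $\eps^*$ therefore measures, on that whole range, what indivisibility takes away from their existence theorem.

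For games with integer strategies, \citet{Sagratella} gives existence results for a special class and methods for enumerating equilibria, and \citet{Sank} obtains approximate mixed equilibria of convex quadratic games on lattices. Our single-share instances resemble discrete bottleneck games, in which pure equilibria can fail to exist even for identical commuters~\citep{KKY}. Those games have different costs, and we know of no analogue of our classification for them.

Our proofs borrow several ideas. Raising individual prices one tick at a time until a market for substitutes clears goes back to \citet{KC}. We analyze our auction as a chip-firing process~\citep{BLS, BL}, and bounding such a process through a node that has not fired is an idea of \citet{Tardos}. Our lower bound studies integer sequences that follow a geometric progression with errors in a short interval, as in the problem of \citet{Mahler} on powers of $3/2$. The rational case of Lemma~\ref{lem:blocked} is a residue argument familiar from that work and from \citet{Terras}. The irrational case relies on Kronecker's approximation theorem.

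\section{Model and Preliminaries}

\paragraph{The trading game.}
An \emph{instance} consists of $n$ players, a horizon of $T\ge2$ days, integer trading limits $\theta_L\le\theta_U$, and integer target volumes $V_i\in[T\theta_L,T\theta_U]$. We put $\theta=\max\{1,|\theta_L|,|\theta_U|\}$.

\begin{definition}[Trading Strategy]
A strategy of player $i$ is a sequence of integer holdings $a_i(0),\dots,a_i(T)$ with $a_i(0)=0$ and $a_i(T)=V_i$, whose daily trades $x_i(t)=a_i(t)-a_i(t-1)$ lie in $[\theta_L,\theta_U]$.
\end{definition}

We write $X(t)=\sum_i x_i(t)$ and $A(t)=\sum_i a_i(t)$ for the aggregate trades and holdings.

\begin{definition}[Price and Cost]
Given a market impact coefficient $\kappa\ge0$, the price on day $t$ and the cost of player $i$ are
\[
P(t)=X(t)+\kappa A(t-1),\qquad c(a_i,a_{-i})=\sum_{t=1}^T x_i(t)P(t).
\]
\end{definition}

\paragraph{Equilibrium concepts.}
A deviation by player $i$ replaces $x_i$ with feasible trades $x_i+d$, where $d\in\Z^T$ and $\sum_t d(t)=0$. It moves $\|d\|_1/2$ shares from one day to another.

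\begin{definition}[Stability]
Let $\eps\ge0$. A pure profile is $\eps$-stable if no deviation $d$ lowers the deviating player's cost by more than $\eps\|d\|_1/2$. It is an $\eps$-approximate pure Nash equilibrium if no deviation lowers that cost by more than $\eps$. We let $\eps^*(\kappa)$ be the infimum of those $\eps$ for which every instance has an $\eps$-stable profile.
\end{definition}

At $\eps=0$ both notions are that of a pure Nash equilibrium. Each instance has finitely many profiles, so $\eps^*(\kappa)=0$ if and only if every instance has a pure Nash equilibrium. Our answer is expressed through the following function.

\begin{definition}[Thomae's Function]
For $\kappa>0$, let $\tau(\kappa)=1/q$ if $\kappa=p/q$ in lowest terms, and let $\tau(\kappa)=0$ if $\kappa$ is irrational.
\end{definition}

\paragraph{Marginal costs.}
Stability can be read off from the marginal costs
\[
g_i(t)=P(t)+x_i(t)-\kappa a_i(t).
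\]

\begin{lemma}\label{lem:marginal}
Let $0\le\kappa\le1$. A profile is $\eps$-stable if and only if, for all $i$, $s$ and $t$,
\begin{equation}\label{eq:test}
g_i(s)-g_i(t)\le 2-\kappa+\eps\qquad\text{whenever } x_i(s)>\theta_L \text{ and } x_i(t)<\theta_U.
\end{equation}
If $\eps\le1$, such a profile is also an $(\eps T/2)$-approximate pure Nash equilibrium.
\end{lemma}
\begin{proof}
The quantity $P_{-i}(t)=P(t)-x_i(t)-\kappa a_i(t-1)$ depends only on the other players. Since $2\sum_t x_i(t)a_i(t-1)=V_i^2-\|x_i\|_2^2$, for every $\kappa\ge 0$ we have
\begin{equation}\label{eq:cost}
c(a_i,a_{-i})=\frac{\kappa}{2}V_i^2+\Big(1-\frac\kappa2\Big)\|x_i\|_2^2+\langle P_{-i},x_i\rangle.
\end{equation}
As $g_i=(2-\kappa)x_i+P_{-i}$, a deviation $d$ changes the cost by
\begin{equation}\label{eq:change}
\langle g_i,d\rangle+\Big(1-\frac\kappa2\Big)\|d\|_2^2.
\end{equation}
Moving one share from day $s$ to day $t\neq s$ saves $g_i(s)-g_i(t)-(2-\kappa)$, so \eqref{eq:test} is necessary.

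Conversely, assume \eqref{eq:test}. Pairing the shares that $d$ removes with the shares that it adds gives
\begin{equation}\label{eq:pair}
-\langle g_i,d\rangle\le(2-\kappa+\eps)\|d\|_1/2.
\end{equation}
The saving is therefore at most
\[
\frac12\sum_{t=1}^T\Big(\eps|d(t)|-(2-\kappa)\,|d(t)|\,\big(|d(t)|-1\big)\Big).
\]
Because $d(t)$ is an integer, each summand is at most $\eps|d(t)|$. When $\eps\le1$, each summand is also at most $\eps$.
\end{proof}

With divisible shares, marginal costs would have to be equal on all days when the limits do not bind. With whole shares they may differ by $2-\kappa$. The question is whether this slack can absorb the errors of rounding.

\begin{example}
The cycle of \citet{KS} occurs for $\kappa=1$, $T=5$ and two players with $V_1=V_2=5$. If both players trade $(3,1,1,0,0)$, then $g_1=g_2=(6,5,6,5,5)$. By Lemma~\ref{lem:marginal}, this profile is a pure Nash equilibrium.
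\end{example}

\section{Computing a Pure Equilibrium}\label{sec:auction}

Throughout this section $\kappa=p/q$, with integers $1\le p\le q$. We replace the game by a market in which every participant takes prices as given. Prices are measured in \emph{ticks} of size $1/q$. The players are joined by a fictitious market maker, numbered $0$, who supplies $V_0=\sum_{i=1}^nV_i$ shares in total.

The state of the market consists of an integer \emph{counter} $C(t)$ for each day, and integer \emph{inventories} $z_i(0),\dots,z_i(T)$ for each $i\in\{0,\dots,n\}$. We always maintain $z_i(T)=z_i(0)+V_i$, so raising either of these two entries raises the other. The free offset $z_i(0)$ acts as a multiplier for the volume constraint. Participant $i$ is quoted the price
\[
\pi_i(t)=\Big\lfloor\frac{C(t)+i}{n+1}\Big\rfloor.
\]
Thus $\pi_i(t)-\pi_0(t)\in\{0,1\}$, and raising $C(t)$ by one raises exactly one quote by one tick. The market maker's supply and the players' demands are
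\[
\xi_0(t)=\Big\lfloor\frac{\pi_0(t)-p\,z_0(t-1)}{q}\Big\rfloor,\qquad
\xi_i(t)=\clip\Big\lfloor\frac{p\,z_i(t)-\pi_i(t)}{q}\Big\rfloor\quad(i\ge1),
\]
where $\clip$ is the projection onto $[\theta_L,\theta_U]$. We want these orders to agree with the inventories, and we want the market to clear. We assign a \emph{node} to each of these requirements, and define its \emph{excess} by
\begin{align*}
E(i,t)&=z_i(t)-z_i(t-1)-\xi_i(t)\qquad(i\ge1),\\
E(0,t)&=\xi_0(t)-z_0(t)+z_0(t-1),\\
E(*,t)&=\textstyle\sum_{i=1}^n\xi_i(t)-\xi_0(t),
\end{align*}
for $t\in[T]$. Algorithm~\ref{alg:auction} repeatedly \emph{fires} a node of positive excess, by raising the one variable that belongs to that node.

\begin{algorithm}[ht]
\KwIn{An instance, and $\kappa=p/q\in(0,1]$}
\KwOut{A $\frac{p-1}{q}$-stable profile}
Choose any feasible profile, and set $z_i=a_i$ for $i\ge1$, $z_0=A$, and $C(t)=(n+1)\,qP(t)$\;
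\While{some node $v$ has $E(v)>0$}{
  \lIf{$v=(i,t)$ with $i\ge1$}{raise $z_i(t-1)$ by one}
  \lIf{$v=(0,t)$}{raise $z_0(t)$ by one}
  \lIf{$v=(*,t)$}{raise $C(t)$ by one}
}
Return the profile $a_i(t)=z_i(t)-z_i(0)$, $i\in[n]$\;
\caption{Ascending auction}
\label{alg:auction}
\end{algorithm}

\begin{theorem}\label{thm:auction}
For $\kappa=p/q\in(0,1]$, Algorithm~\ref{alg:auction} returns a $\frac{p-1}{q}$-stable profile using $O(qn^2T^2\theta)$ arithmetic operations. In particular, if $p=1$, it returns an exact pure Nash equilibrium.
\end{theorem}

The guarantee comes from counting ticks. Rounding the supply costs up to $q-1$ ticks, rounding a player's demand costs up to $q-1$ more, and the difference between their quotes costs one. The total of $2q-1$ ticks is to be compared with the slack of $2q-p$ ticks in Lemma~\ref{lem:marginal}. Termination comes from a conservation law: firing moves excess around, but never creates it.

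\begin{lemma}\label{lem:conserve}
The excesses always sum to zero. Firing a node either leaves all excesses unchanged, or transfers one unit from that node to another. Consequently $\sum_v|E(v)|$ never increases, and a node that has fired has nonnegative excess from then on.
\end{lemma}
\begin{proof}
In $\sum_vE(v)$ the orders cancel and the inventories telescope to $\sum_{i\ge1}V_i-V_0=0$. For the second claim, read the days of nodes modulo $T$.

Firing $(i,t)$ with $i\ge1$ lowers $E(i,t)$ by one. Since $p\le q$, it raises $\xi_i(t-1)$ by zero or one. The unit goes to $(i,t-1)$ in the first case and to $(*,t-1)$ in the second.

Firing $(0,t)$ lowers $E(0,t)$ by one, and lowers $\xi_0(t+1)$ by zero or one. The unit goes to $(0,t+1)$ in the first case and to $(*,t+1)$ in the second.

Firing $(*,t)$ raises a single quote $\pi_i(t)$. If $\xi_i(t)$ does not change, no excess changes. Otherwise $\xi_i(t)$ falls by one (for $i\ge1$) or rises by one (for $i=0$), and a unit goes from $(*,t)$ to $(i,t)$.

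The consequences follow because only nodes of excess at least one are fired.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
We first check the output. When the algorithm stops, the excesses are nonpositive and sum to zero, so they all vanish. The returned profile then has $x_i=\xi_i$ and is feasible. Moreover $X=\xi_0$ and $A(t)=z_0(t)-z_0(0)$. Hence
\begin{align*}
q\,g_i(t)={}&\big[q\xi_0(t)+pz_0(t-1)-\pi_0(t)\big]+\big[\pi_0(t)-\pi_i(t)\big]\\
&+\big[q\xi_i(t)-pz_i(t)+\pi_i(t)\big]+p\big(z_i(0)-z_0(0)\big).
\end{align*}
The first bracket lies in $[-(q-1),0]$ and the second in $[-1,0]$. The third is at most $0$ if $x_i(t)>\theta_L$, and at least $-(q-1)$ if $x_i(t)<\theta_U$. The last term does not depend on $t$. So whenever $x_i(s)>\theta_L$ and $x_i(t)<\theta_U$,
\[
g_i(s)-g_i(t)\le\frac{2q-1}{q}=2-\kappa+\frac{p-1}{q},
\]
and Lemma~\ref{lem:marginal} shows that the profile is $\frac{p-1}{q}$-stable.

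We now bound the number of firings. Let $W=nT\theta$. Initially $|z_i(t)|\le W$ and $|\pi_0(t)|\le qW$. Also initially $\xi_0=X$, so that $E(0,t)=0$, $|E(i,t)|\le2\theta$ and $|E(*,t)|\le2n\theta$. By Lemma~\ref{lem:conserve}, $\sum_v|E(v)|\le4W$ at all times. Since $\sum_{i\ge1}\sum_t|\xi_i(t)|\le W$, the definitions of the excesses give
\begin{equation}\label{eq:spread}
|\xi_0(t)|\le5W,\qquad |z_i(s)-z_i(t)|\le5W\qquad\text{for all } i\ge0 \text{ and all } s,t.
\end{equation}
In particular $|\pi_0(t)/q-\kappa z_0(t-1)|\le6W$. It follows that any two of the numbers $\pi_0(t)/q$ and $\kappa z_0(s)$ differ by at most $17W$.

\emph{Quotes are bounded.} Suppose that a node $(*,t)$ has positive excess while $\pi_0(t)>25qW$. Then $\pi_0(s)/q>8W$ and $\kappa z_0(s)>8W$ for all $s$. These variables exceed their initial values, so all nodes $(*,s)$ and $(0,s)$ have fired, and their total excess is positive. Now consider a player $i\ge1$. If all of her nodes have fired, their total excess is nonnegative. Otherwise one of her inventories still has its initial value, and \eqref{eq:spread} gives $z_i(s)\le6W$ for all $s$. Then $\xi_i(s)=\theta_L$ for all $s$, and the total excess of her nodes is $V_i-T\theta_L\ge0$. The sum of all excesses is thus positive, contradicting Lemma~\ref{lem:conserve}. We conclude that all quotes stay at most $25qW+2\le27qW$, and hence that $\kappa z_0(t)\le44W$.

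\emph{Inventories are bounded.} Suppose that $\kappa z_i(t)>33W$ for some $i\ge1$. By \eqref{eq:spread}, $\kappa z_i(s)>28W$ for all $s$. So all of this player's nodes have fired, and $\xi_i(s)=\theta_U$ for all $s$. Her excesses are then nonnegative with sum $V_i-T\theta_U\le0$, and none of her nodes can fire.

Each of the $(n+1)T$ inventories is therefore raised $O(W/\kappa)=O(qW)$ times, and each of the $T$ counters $O(nqW)$ times. This makes $O(qn^2T^2\theta)$ firings. A firing changes at most one order and two excesses, so it takes constant time if we keep a list of the nodes with positive excess.
\end{proof}

\citet{KS} also consider the game without trading limits. The existence statement extends to that game, and to irrational coefficients.

\begin{corollary}\label{cor:upper}
For every real $\kappa\in(0,1]$, every instance has a $(\kappa-\tau(\kappa))$-stable profile. This remains true if the trading limits are removed.
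\end{corollary}
\begin{proof}
For rational $\kappa$, the first claim is Theorem~\ref{thm:auction}. For irrational $\kappa$, take rationals $\kappa_k\to\kappa$ in $(0,1]$. There are finitely many profiles, so a single profile is $\kappa_k$-stable under coefficient $\kappa_k$ for infinitely many $k$. By continuity it is $\kappa$-stable under coefficient $\kappa$.

For the second claim, impose limits $\pm\theta$ with $\theta\ge\max_i|V_i|$, and take a $(\kappa-\tau(\kappa))$-stable profile. Let $d_i$ be the deviation in which player $i$ trades all $V_i$ shares on the first day. The players' costs sum to $(1-\kappa/2)\|X\|_2^2+\kappa V_0^2/2\ge0$. Summing \eqref{eq:change} over the players and using \eqref{eq:pair}, we get
\[
\frac12\sum_i\|d_i\|_2^2\le\sum_i\|d_i\|_1+\sum_iV_i\big(V_i+X(1)-x_i(1)\big).
\]
The left side grows quadratically in the trades and the right side at most linearly, so the trades are bounded independently of $\theta$. For large $\theta$ no limit binds, and \eqref{eq:test} holds for all $s$ and $t$. The proof of Lemma~\ref{lem:marginal} then gives stability without limits.
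\end{proof}

\section{A Classification of the Impact Coefficients}\label{sec:lower}

We now show that the auction loses nothing. Subsection~\ref{subsec:weak} proves a matching lower bound for $\kappa<1$, and Subsection~\ref{subsec:strong} gives instances without pure equilibria for $\kappa>1$. Subsection~\ref{subsec:class} combines the results.

\subsection{The Weak Permanent Impact Regime}\label{subsec:weak}

Fix $0<\kappa<1$, and put $r=1-\kappa$.

\begin{definition}[Single-Share Instance]
The single-share instance with $n$ players has $V_i=1$ for all $i$, limits $\theta_L=0$ and $\theta_U=1$, and horizon $T=n+1$.
\end{definition}

Here each player simply picks a day. Every deviation moves one share, so the $\eps$-stable profiles are exactly the $\eps$-approximate pure Nash equilibria.

\begin{theorem}\label{thm:lower}
If $0<\kappa<1$ and $0\le\eps<\kappa-\tau(\kappa)$, then for infinitely many $n$ the single-share instance has no $\eps$-stable profile.
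\end{theorem}

The idea is that the number of players still waiting must shrink by a factor of about $r$ each day, and that the errors made in rounding this number to an integer appear in the price. We will choose $n$ so that, however the rounding is done, the price falls far enough for an early buyer to prefer a later day.

\paragraph{From profiles to integer sequences.}
The \emph{residuals} of a sequence $R(0),\dots,R(L)$ are the numbers $f(t)=R(t)-rR(t-1)$ for $t\in[L]$, and its \emph{length} is $L$. Given a profile of the single-share instance, let $R(t)=n-A(t)$ be the number of players who have not bought by the end of day $t$. The residuals of this sequence satisfy
\[
P(t)=\kappa n-f(t),\qquad X(t)=\kappa R(t-1)-f(t).
\]
Call day $t$ \emph{used} if $X(t)>0$. A player who moves from day $t$ to day $s$ pays $P(s)+1$ if $s<t$, and $P(s)+1-\kappa$ if $s>t$. An $\eps$-stable profile therefore satisfies, for every used day $t$,
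\begin{equation}\label{eq:single}
f(s)\le f(t)+1+\eps\quad(s<t),\qquad f(s)\le f(t)+r+\eps\quad(s>t).
\end{equation}
We record two more facts. Since $T>n$, some day is unused, and every unused day has $f\ge0$. The last used day has $R(t)=0$, and so $f(t)\le-r$.

\begin{example}
For $\kappa=2/3$, the single-share instance with $21$ players has no pure Nash equilibrium. Indeed, comparison with the last used day gives $f\le2/3$, so every day with $R(t-1)\ge2$ is used. If days $1,\dots,t$ are all used, comparison with a later unused day gives $f(t)\ge-1/3$. Now $f(1)=R(1)-7\in[-\frac13,\frac23]$ forces $R(1)=7$ and $f(1)=0$. Next, $f(2)=R(2)-\frac73\in[-\frac13,\frac13]$ forces $R(2)=2$ and $f(2)=-\frac13$. Finally, $f(3)=R(3)-\frac23\in[-\frac13,0]$ is impossible.
\end{example}

Call an integer sequence \emph{$w$-admissible} if its residuals satisfy $|f(t)|\le2$ for all $t$, and $f(s)\le f(t)+w$ for all $t<s$. Summing a geometric series shows that $|f|\le 2$ implies
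\begin{equation}\label{eq:shadow}
|R(t)-r^tR(0)|\le2/\kappa.
\end{equation}

\begin{lemma}\label{lem:reduce}
Fix $L\ge1$ and $0\le\eps\le1$. For all sufficiently large $n$, if the single-share instance has an $\eps$-stable profile, then some $(r+\eps)$-admissible sequence of length $L$ starts at $n$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:single}. Comparison with the last used day gives $f\le2$ on all days. Comparison with an unused day gives $f\ge-2$ on the used days, and $f\ge0$ on the others. By \eqref{eq:shadow}, $X(t)\ge\kappa r^{t-1}n-4$. So for large $n$ the first $L$ days are all used, and the second inequality of \eqref{eq:single} applies to each of them.
\end{proof}

\paragraph{Leaving a short interval.}
When $\eps>0$, an admissible sequence may have many ways to continue, and $n$ must defeat all of them. The following lemma lets us do so. We say that a set of integers has \emph{bounded gaps} if, for some $G$, it meets every real interval of length $G$.

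\begin{definition}[Blocked Integer]
For $J\subseteq\R$, a $J$-path is an integer sequence whose residuals all lie in $J$. An integer is $(J,L)$-blocked if no $J$-path of length $L$ starts at it.
\end{definition}

\begin{lemma}\label{lem:blocked}
Let $J$ be a compact interval of length less than $1-\tau(\kappa)$. For every $K\ge1$ there is an $L$ such that the set
\[
\{b\in\Z:\ b,b+1,\dots,b+K-1\text{ are all $(J,L)$-blocked}\}
\]
has bounded gaps.
\end{lemma}

This is where the arithmetic of $\kappa$ enters. We prove the lemma in Appendix~\ref{app:blocked}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w=r+\eps$, so that $w<1-\tau(\kappa)$. Choose $\beta>0$ with $w+\beta<1-\tau(\kappa)$, and put $\mu_j=2-j\beta$. We construct, for every $j\ge0$, a length $L_j$ and a set $B_j\subseteq\Z$ with bounded gaps, such that every $w$-admissible sequence of length $L_j$ starting in $B_j$ has a residual that is at most $\mu_j$.

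For $j=0$ take $L_0=1$ and $B_0=\Z$. Given $L_j$ and $B_j$, choose $G$ so that $B_j$ meets every interval of length $G$. Apply Lemma~\ref{lem:blocked} with
\[
J=[\mu_{j+1},\,\mu_j+w],\qquad K=\lceil G+4/\kappa\rceil+1,
\]
to obtain a length $L$ and a set of integers $b$ with bounded gaps. For each such $b$, pick $n\in B_j$ with
\[
b+2/\kappa\le r^{L_j}n\le b+2/\kappa+G.
\]
This is possible because the condition confines $n$ to an interval of length at least $G$. Let $B_{j+1}$ be the set of integers picked, which again has bounded gaps, and let $L_{j+1}=L_j+L$.

Consider a $w$-admissible sequence $R$ of length $L_{j+1}$ that starts at the integer picked for $b$. By \eqref{eq:shadow}, $R(L_j)\in[b,b+K-1]$, so $R(L_j)$ is $(J,L)$-blocked. Hence $f(s)\notin J$ for some $s>L_j$. By induction some $t\le L_j$ has $f(t)\le\mu_j$, and admissibility gives $f(s)\le\mu_j+w$. Thus $f(s)<\mu_{j+1}$, which completes the construction.

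Once $\mu_j<-2$, no $w$-admissible sequence of length $L_j$ starts in $B_j$. By Lemma~\ref{lem:reduce}, the single-share instance has no $\eps$-stable profile for any sufficiently large $n\in B_j$.
\end{proof}

\subsection{The Strong Permanent Impact Regime}\label{subsec:strong}

When $\kappa>1$, the single-share instance has an equilibrium in which everyone buys on the first day. To remove it, we give the price a downward drift.

\begin{theorem}\label{thm:strong}
For every $\kappa>1$, some instance with $\theta_L=-1$ and $\theta_U=1$ has no pure Nash equilibrium.
\end{theorem}
\begin{proof}
Choose an integer $T>\kappa(\kappa+1)/(\kappa-1)$, and note that $T>2$. The instance has $T-2$ buyers with volume $T$, who must buy a share every day. It also has $T$ sellers with volume $1-T$. Each seller chooses one day on which to pause, and sells a share on every other day.

Suppose that there is a pure equilibrium. Let $Y(t)$ be the number of sellers who pause on day $t$, and define
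\[
Q(t)=Y(t)+\kappa\sum_{s<t}\big(Y(s)-1\big).
\]
By \eqref{eq:cost}, a seller's cost is the value of $P_{-i}$ on the day she pauses, plus terms that do not depend on her choice. For a seller who pauses on day $t$ we have $P_{-i}(s)=Q(s)-1-\mathbf 1[s=t]-\kappa\mathbf 1[s>t]$. So whenever $Y(t)>0$,
\begin{equation}\label{eq:pause}
Q(t)\le Q(s)+1\quad(s<t),\qquad Q(t)\le Q(s)-(\kappa-1)\quad(s>t).
\end{equation}
Along the days with $Y(t)>0$, the value of $Q$ thus rises by at least $\kappa-1$ at each step, and by at most $1$ in total. There are at most $1+1/(\kappa-1)=\kappa/(\kappa-1)$ such days.

We next bound $Y(t)$ on each of them. For $t\ge2$, \eqref{eq:pause} gives
\[
1\ge Q(t)-Q(t-1)=Y(t)+(\kappa-1)Y(t-1)-\kappa,
\]
so $Y(t)\le\kappa+1$. For $t=1$, we use $\sum_sY(s)=T$ to get $Y(1)=Q(1)\le Q(T)=\kappa-(\kappa-1)Y(T)\le\kappa$. Therefore $T=\sum_tY(t)\le\kappa(\kappa+1)/(\kappa-1)$, contrary to the choice of $T$.
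\end{proof}

\subsection{Classification Theorem}\label{subsec:class}

\begin{theorem}\label{thm:main}
For $0<\kappa\le1$ we have
\[
\eps^*(\kappa)=\kappa-\tau(\kappa).
\]
For $\kappa\ge0$, every instance of the trading game has a pure Nash equilibrium if and only if $\kappa=0$ or $1/\kappa$ is an integer.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:upper} gives $\eps^*(\kappa)\le\kappa-\tau(\kappa)$. The reverse inequality is Theorem~\ref{thm:lower} for $\kappa<1$, and is trivial for $\kappa=1$. On $(0,1]$, the function $\kappa-\tau(\kappa)$ vanishes exactly at the unit fractions. At $\kappa=0$ every instance is a finite potential game~\citep{KS}, so it has a pure equilibrium. Theorem~\ref{thm:strong} covers $\kappa>1$.
\end{proof}

\section{Limitations and Future Work}

Theorem~\ref{thm:main} is a worst-case statement. In a fixed instance, the best attainable $\eps$ varies continuously with $\kappa$, so the discontinuities of $\eps^*$ appear only as instances grow. Our lower bounds use many players, and it would be interesting to know the classification for two. For $\kappa>1$ we have shown that $\eps^*(\kappa)$ is positive, but we have not determined its value. Like the algorithms of \citet{KS}, our auction runs in time polynomial in $\theta$, and we have not obtained a bound polynomial in $\log\theta$ and $\log q$. Finally, the auction needs a coordinator. We do not know whether natural learning dynamics find the pure equilibria that exist at the unit fractions.

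\begin{thebibliography}{99}

\bibitem[Bj\"orner et~al.(1991)]{BLS}
A.~Bj\"orner, L.~Lov\'asz, and P.~Shor. Chip-firing games on graphs. \emph{European Journal of Combinatorics} 12, 1991.

\bibitem[Bond and Levine(2016)]{BL}
B.~Bond and L.~Levine. Abelian networks I. Foundations and examples. \emph{SIAM Journal on Discrete Mathematics} 30, 2016.

\bibitem[Carlin et~al.(2007)]{Carlin}
B.~Carlin, M.~Lobo, and S.~Viswanathan. Episodic liquidity crises: Cooperative and predatory trading. \emph{Journal of Finance} 62, 2007.

\bibitem[Cassels(1957)]{Cassels}
J.~W.~S. Cassels. \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.

\bibitem[Chriss(2024)]{Chriss}
N.~Chriss. Optimal position-building strategies in competition. arXiv preprint, 2024.

\bibitem[Hossain et~al.(2026)]{Hossain}
S.~Hossain, M.~Shi, A.~Bennett, N.~Chriss, M.~Kearns, A.~Schneider, and Y.~Nevmyvaka. Learning to strategically acquire resources in competition. arXiv:2606.06882, 2026.

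\bibitem[Kawasaki et~al.(2018)]{KKY}
R.~Kawasaki, H.~Konishi, and J.~Yukawa. Equilibria in bottleneck games. Boston College Working Papers in Economics 945, 2018.

\bibitem[Kearns and Shi(2025)]{KS}
M.~Kearns and M.~Shi. Algorithmic aspects of strategic trading. arXiv:2502.07606, 2025.

\bibitem[Kelso and Crawford(1982)]{KC}
A.~Kelso and V.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1982.

\bibitem[Mahler(1968)]{Mahler}
K.~Mahler. An unsolved problem on the powers of $3/2$. \emph{Journal of the Australian Mathematical Society} 8, 1968.

\bibitem[Sagratella(2015)]{Sagratella}
S.~Sagratella. Computing all solutions of Nash equilibrium problems with discrete strategy sets. arXiv:1512.00653, 2015.

\bibitem[Sankaranarayanan(2024)]{Sank}
S.~Sankaranarayanan. Best-response algorithms for lattice convex-quadratic simultaneous games. arXiv:2405.07119, 2024.

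\bibitem[Schied and Zhang(2019)]{SZ}
A.~Schied and T.~Zhang. A market impact game under transient price impact. \emph{Mathematics of Operations Research} 44, 2019.

\bibitem[Tardos(1988)]{Tardos}
G.~Tardos. Polynomial bound for a chip firing game on graphs. \emph{SIAM Journal on Discrete Mathematics} 1, 1988.

\bibitem[Terras(1976)]{Terras}
R.~Terras. A stopping time problem on the positive integers. \emph{Acta Arithmetica} 30, 1976.

\end{thebibliography}

\appendix

\section{Blocked Integers}\label{app:blocked}

Here we prove Lemma~\ref{lem:blocked}. Fix $0<\kappa<1$, $r=1-\kappa$, and a compact interval $J$ of length less than $1-\tau(\kappa)$. Since $J$ has length less than one, a $J$-path is determined by its starting point and its length. An integer that is $(J,L)$-blocked is also blocked for every greater length.

We first show that an integer stays blocked when we add to it the start of a sequence with small residuals.

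\begin{lemma}\label{lem:robust}
Let $F$ be a finite set of $(J,L)$-blocked integers. There is an $\eta>0$ such that, for every $[-\eta,\eta]$-path $h$ of length $L$, all integers in $F+h(0)$ are $(J,L)$-blocked. The starting points of these paths $h$ form a set with bounded gaps.
\end{lemma}
\begin{proof}
Only finitely many $(J+[-1,1])$-paths of length $L$ start in $F$, and each has a residual outside the closed set $J$. So for small $\eta$, no $(J+[-\eta,\eta])$-path of length $L$ starts in $F$. If $R$ were a $J$-path of length $L$ starting in $F+h(0)$, then $R-h$ would be such a path.

Let $H$ be the set of integers $k$ such that $r^tk$ is within $\eta/2$ of an integer for all $t\in[L]$. Rounding the sequence $r^tk$ gives a $[-\eta,\eta]$-path from each $k\in H$. By compactness of the torus, there are finitely many integers $k_j$ such that the points $(r^tk_j)_{t\in[L]}$ are $\eta/2$-dense, modulo one, among all points $(r^tk)_{t\in[L]}$ with $k\in\Z$. The translates $k_j+H$ then cover $\Z$, so $H$ has bounded gaps.
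\end{proof}

It therefore suffices to find a single run of $K$ consecutive blocked integers.

Choose an open interval $I\supset J$ of length one whose endpoints lie outside the countable set $\Z+r\Z$. For every $b\in\Z$, the interval $rb+I$ contains exactly one integer, which we call $\Psi(b)$. The $I$-paths are the orbits of $\Psi$. Since $0<r<1$, the map $\Psi$ is nondecreasing and onto $\Z$. If an $I$-path of length $L$ has a residual outside $J$, then its starting point is $(J,L)$-blocked.

For irrational $r$, we can push some residual of an $I$-path toward the boundary of $I$ while barely disturbing one end of the path. Which end depends on $r$.

\begin{lemma}\label{lem:push}
Let $r$ be irrational. The following statement holds either with the word ``first'' or with the word ``last''. For all $L\ge1$ and $\eta>0$ there is an $M>L$ such that, for every $I$-path $R$ of length $M$ and every compact $J'\subset I$, some integer sequence $h$ of length $M$ satisfies:
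\begin{enumerate}
\item the first (last) $L$ residuals of $h$ lie in $(-\eta,\eta)$;
\item $R+h$ is an $I$-path, but not a $J'$-path.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose a complex number $\rho\notin\{0,r\}$ with $|\rho|\ne1$, such that every integer polynomial vanishing at $r$ also vanishes at $\rho$. If $r$ is transcendental, take $\rho=2$. If $r$ is algebraic, its minimal polynomial has another root, which we take unless it lies on the unit circle. In that case its inverse is its complex conjugate, and is also a root. The minimal polynomial then shares a root with its reversal, and so divides it. Hence $1/r$ is a root, and we take $\rho=1/r$.

We claim that for all $\gamma\in\mathbb C$ and $M\ge1$, the vector $(\re(\gamma\rho^t))_{t\in[M]}$ is a limit of residual vectors of integer sequences. We use Kronecker's theorem~\citep[Chapter III]{Cassels} in the following form: if $u,v\in\R^k$, and every integer vector orthogonal to $u$ is orthogonal to $v$, then $v$ lies in the closure of $\Z^k+\R u$. By the choice of $\rho$, it applies to
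\[
u(t)=r^t,\qquad v(t)=\re\frac{\gamma\rho^{t+1}}{\rho-r}\qquad(0\le t\le M).
\]
The residuals of $u$ vanish and those of $v$ are $\re(\gamma\rho^t)$, which proves the claim.

Now define $\delta\in\R^M$ by $\delta(t)=\gamma\re\rho^t$ if $|\rho|>1$, and by $\delta(t)=\gamma\re\rho^{t-M-1}$ if $|\rho|<1$. Take $\gamma>0$ so small that the first $L$ entries, or respectively the last $L$ entries, lie in $(-\eta,\eta)$. This choice does not depend on $M$. For $|\sigma|>1$ the sequence $\re\sigma^k$ is unbounded, because $\re\sigma^{2k}=2(\re\sigma^k)^2-|\sigma|^{2k}$. So we can take $M>L$ with $\|\delta\|_\infty\ge1$.

Let $f\in I^M$ be the residual vector of $R$. Since $f+\delta\notin I^M$, there is a least $\lambda^*\in(0,1]$ for which some coordinate of $f+\lambda^*\delta$ is an endpoint of $I$. For $\lambda$ slightly below $\lambda^*$, the point $f+\lambda\delta$ lies in the open set $I^M\setminus(J')^M$. By the claim there are integer sequences $h$ whose residual vectors are arbitrarily close to $\lambda\delta$, and any sufficiently close one has both properties.
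\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocked}]
By Lemma~\ref{lem:robust}, we need only find $K$ consecutive integers that are blocked for some length. There are three cases.

In the first two cases we extend a run by one integer at a time. Suppose that $b-K,\dots,b-1$ are $(J,L)$-blocked, where $K\ge0$ and $L\ge1$, and take $\eta$ from Lemma~\ref{lem:robust}. It suffices to find a $[-\eta,\eta]$-path $h$ of length $L$ such that $b+h(0)$ is blocked for some length. If $b$ is already blocked for some length, take $h=0$. Otherwise there is an infinite $J$-path $R$ starting at $b$.

\medskip\noindent\emph{Case 1: $\kappa=p/q$ in lowest terms.}
For $k\in\Z$, the integer sequence $h(t)=kq^Lr^t$, $0\le t\le L$, has zero residuals. So $R+h$ is the unique $J$-path of length $L$ from $b+h(0)$. It extends by one more step only if
\[
-\frac{q-p}{q}\Big(R(L)+k(q-p)^L\Big)\in J+\Z.
\]
Since $q-p$ is coprime to $q$, the left side takes every value in $\frac1q\Z$ modulo one as $k$ varies. The complement of $J+\Z$ contains an interval longer than $1/q$, and hence one of these values. For the corresponding $k$, the integer $b+h(0)$ is $(J,L+1)$-blocked.

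\medskip\noindent\emph{Case 2: $\kappa$ is irrational, and Lemma~\ref{lem:push} holds with ``first''.}
Apply that lemma to the first $M$ steps of $R$, with $J'=J$. The first $L$ steps of the resulting $h$ form a $[-\eta,\eta]$-path. The $I$-path $R+h$ has a residual outside $J$, so $b+h(0)$ is $(J,M)$-blocked.

\medskip\noindent\emph{Case 3: $\kappa$ is irrational, and Lemma~\ref{lem:push} holds with ``last''.}
Here we make many orbits merge before they leave $J$. We show by induction that for every $K\ge1$ there are $K$ distinct $I$-paths, of some common length $L$, that share their last two terms and whose last residual is outside $J$. This suffices. The $K$ starting points are distinct and have the same image under $\Psi^{L-1}$. By monotonicity so do all integers between them, and all of these are $(J,L)$-blocked.

For $K=1$, the density of $\Z+r\Z$ gives a single step with residual in $I\setminus J$. Suppose that we have $K$ such paths. Choose $\eta>0$ and a compact interval $J'\subset I$ so that:
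\begin{itemize}
\item the common last residual is at distance more than $\eta$ from $J$;
\item every point within $\eta$ of a residual of one of the paths lies in $J'$;
\item every point of $I\setminus J'$ is at distance less than $\kappa$ from an endpoint of $I$.
\end{itemize}
Take $M$ from Lemma~\ref{lem:push}. As $\Psi$ is onto, we can extend the first path backward to an $I$-path $R$ of length $M$. Let $h$ be the sequence that the lemma provides for $R$ and $J'$. Adding the last $L+1$ terms of $h$ to each of the $K$ paths gives $K$ distinct $J'$-paths. They still share their last two terms, and their last residual is still outside $J$.

The $I$-path $R+h$ has a residual $\phi\notin J'$, necessarily at a step $t\le M-L$. Let $y=R(t-1)+h(t-1)$. If $\phi>\sup I-\kappa$, then $\phi-r\in I$, and so $\Psi(y+1)=\Psi(y)$. Otherwise $\phi<\inf I+\kappa$, so $\phi+r\in I$ and $\Psi(y-1)=\Psi(y)$. Since $\Psi$ is onto, the first shifted path therefore has at least two backward extensions to $I$-paths of length $M$, and each of the other $K-1$ has at least one. This gives $K+1$ paths of the required kind, and completes the induction.
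\end{proof}

\end{document}
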